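\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\rin}{\mathrm{in}}
\newcommand{\rout}{\mathrm{out}}
\newcommand{\IW}{\mathrm{IW}}
\newcommand{\XiH}{\Xi^{\mathrm{H}}}
\newcommand{\XiO}{\Xi^{\mathrm{O}}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{property}{Property}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{An Elementary Derivation of the Holdout Error\\
in Large Covariance Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The holdout estimator of a covariance matrix takes its eigenvectors from one
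part of the data and its eigenvalues from the other. For Gaussian data,
Lamrani, Bongiorno and Potters expressed its expected Frobenius error through
the oracle eigenvalues. For a white inverse Wishart population, they deduced an
asymptotic closed form and a square-root law for the best split. We prove these
results from the first two moments of a chi-square variable and of its
reciprocal. The general formula takes a few lines, with no Wick or Weingarten
expansion. The closed form needs neither the Ledoit--P\'ech\'e formula nor any
other limit theorem. The shorter argument also gives more: the inverse Wishart
error is obtained exactly in finite dimension, so the square-root law follows
for the error itself and not only for its approximation.
\end{abstract}

\section{Introduction}

When the dimension $n$ of the data is comparable to the number $t$ of
observations, the sample eigenvalues are poor estimates of the eigenvalues of
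the population covariance $\Sigma$. A standard remedy keeps the sample
eigenvectors $v_i$ and replaces the eigenvalues (see \citealp{bun2017} for a
review). For the Frobenius error, the best replacements are the oracle
eigenvalues $v_i^\top\Sigma v_i$. They cannot be observed, but
\citet{ledoit2011} determined their high-dimensional behavior, and non-linear
shrinkage is built on that result \citep{ledoit2012}.

Cross-validation estimates the same quantities directly, by measuring the
variance of fresh data along each eigenvector
\citep{abadir2014,bartz2016,lam2016}. The holdout does this once, with a train
set of size $t_\rin$ and a test set of size $t_\rout$. \citet{lam2016} showed
that it is asymptotically as accurate as the oracle for a wide range of splits.

To discriminate between these splits, \citet{lamrani2025a} computed the expected
error. Their main result, Proposition~3.1, is an identity for Gaussian data with
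any population covariance. Its proof expands the error as a sum over five
indices and applies Wick's theorem. Their Proposition~3.2 evaluates the identity
for a white inverse Wishart population. That step replaces the oracle
eigenvalues, inside an expected square, by the linear shrinkage to which the
Ledoit--P\'ech\'e formula reduces, and then uses the limiting second moment of
the sample covariance. Minimizing the resulting expression gives a ratio
$t/t_\rout$ of order $\sqrt n$. The only other derivation we know is that of
\citet{lamrani2025b}, who treat rotationally invariant noise along the same
lines, with Weingarten calculus in place of Wick's theorem.

In this paper, we prove both propositions and their two corollaries by
conditioning. Given $\Sigma$ and the train set, each holdout eigenvalue is a
scaled chi-square variable, and its variance gives the general identity. Given
the train set alone, each oracle eigenvalue of an inverse Wishart population is
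a scaled inverse chi-square variable. Its second moment is therefore a known
multiple of its first. This turns the sum of the squared oracle eigenvalues into
a trace that is linear in the sample covariance, and the eigenvectors disappear
from the computation.

The ingredients are known. The orthogonal decomposition of the error is the one
that underlies the oracle \citep{ledoit2011}. Conditioning on the train set to
compare holdout and oracle eigenvalues is the approach of \citet{lam2016}, and
the chi-square law of a variance measured along an independent direction appears
in this context in \citet{bartz2016}. The inverse Wishart facts of
Section~\ref{sec:def} are classical \citep{chen1979,haff1979,muirhead1982}; we
include their short proofs. Conjugacy is the usual justification of linear
shrinkage \citep{potters2020}, and posterior means of the oracle eigenvalues are
the basis of equivariant Bayes estimators (see, e.g., \citealp{yekutieli2026}).
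What we add is the use of their posterior \emph{second} moment in place of
random matrix asymptotics, together with the exact formulas that result.

Section~\ref{sec:def} introduces the distributions and the estimators.
Section~\ref{sec:error} treats the general case, then the white inverse Wishart
case and its optimal split. The propositions and corollaries there are numbered
as their counterparts in \citet{lamrani2025a}.

\section{Definitions}\label{sec:def}

\subsection{Multivariate distributions}\label{sec:dist}

The population covariance $\Sigma$ is a positive definite $n\times n$ matrix,
which may be random. Given $\Sigma$, the observations $x_1,\dots,x_t$ are
independent with law $\mathcal N(0,\Sigma)$. We write $q=n/t$ and
$\tau(A)=\Tr(A)/n$. The rest of this subsection is needed only for the inverse
Wishart case.

\begin{definition}
Let $b>0$ and let $\Psi$ be positive definite. We write $\Sigma\sim\IW(b,\Psi)$
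if $W=\Sigma^{-1}$ has, on the positive definite matrices, a density
proportional to
\begin{equation}\label{eq:density}
(\det W)^{b/2}\,e^{-\Tr(\Psi W)/2}.
\end{equation}
This is the inverse Wishart law with $n+1+b$ degrees of freedom and scale
$\Psi$. The white inverse Wishart law with parameters $(n,p)$ is
\[
\mathcal W^{-1}_{np}=\IW(a,aI),\qquad a=\frac np-1 .
\]
\end{definition}

This agrees with \citet{lamrani2025a}, whose number of degrees of freedom is
$t^*=n+n/p$. As in that paper, second moments are finite only if $0<p<n/3$, that
is $a>2$, which we assume from now on.

The likelihood of $s$ observations is proportional to
$(\det W)^{s/2}\exp(-\frac12\sum_{j\le s}x_j^\top Wx_j)$. Multiplying it by
\eqref{eq:density} shows that, if $\Sigma\sim\mathcal W^{-1}_{np}$, then
\begin{equation}\label{eq:posterior}
\Sigma\mid x_1,\dots,x_s\ \sim\
\IW\Big(a+s,\ aI+\sum_{j\le s}x_jx_j^\top\Big).
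\end{equation}

\begin{property}\label{prop:chi}
Let $\Sigma\sim\IW(b,\Psi)$ with $b>2$. For a fixed $v\ne0$, put
$d=v^\top\Sigma v$ and $\psi=v^\top\Psi v$. Then $\psi/d\sim\chi^2_{b+2}$, and
\begin{equation}\label{eq:moments}
\EE[d]=\frac{\psi}{b},\qquad (b-2)\,\EE[d^2]=\psi\,\EE[d].
\end{equation}
\end{property}

\begin{proof}
For invertible $A$, a linear change of variables in \eqref{eq:density} gives
$A^\top\Sigma A\sim\IW(b,A^\top\Psi A)$. Take as columns of $A$ a
$\Psi$-orthonormal basis starting with $v/\sqrt\psi$. This reduces the claim to
$\Psi=I$ and $d=\Sigma_{11}$. Write
\[
W=\begin{pmatrix}u+w^\top B^{-1}w&w^\top\\ w&B\end{pmatrix},
\qquad u>0,\quad w\in\mathbb R^{n-1},\quad B\text{ positive definite}.
\]
This parametrization has Jacobian one. Moreover $\Sigma_{11}=1/u$,
$\det W=u\det B$, and $\Tr W-u$ depends only on $(w,B)$. Hence $u$ has density
proportional to $u^{b/2}e^{-u/2}$, which is the $\chi^2_{b+2}$ law. Its inverse
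moments $\EE[u^{-1}]=1/b$ and $\EE[u^{-2}]=1/(b(b-2))$ give \eqref{eq:moments}.
\end{proof}

\subsubsection{Moments of the population matrix}

For $\Sigma\sim\mathcal W^{-1}_{np}$, we use the standard moments
\citep{haff1979}
\begin{equation}\label{eq:sigma}
\EE[\tau(\Sigma)]=1,\qquad
\sigma:=\EE[\tau(\Sigma^2)]=\frac{a(a+n)}{(a+1)(a-2)}.
\end{equation}
Both can be recovered from what precedes. The first is immediate from
\eqref{eq:moments}. For the second, let $x$ be a single observation, and let
$u\sim\chi^2_{a+2}$ and $g\sim\mathcal N(0,I)$ be independent. By
Property~\ref{prop:chi}, each one-dimensional projection of $x$ has the law of
the same projection of $\sqrt{a/u}\,g$, so the two vectors have the same law.
Using \eqref{eq:posterior} with $s=1$ and \eqref{eq:moments} with $v=x$, we get
\[
n\sigma=\EE[x^\top\Sigma x]=\frac{\EE[a|x|^2+|x|^4]}{a+1}
=\frac1{a+1}\Big(an+\frac{a\,n(n+2)}{a-2}\Big),
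\]
which is \eqref{eq:sigma}.

\subsection{Covariance matrix estimation}

The Frobenius error of a symmetric estimator $\Xi$ is $\tau((\Xi-\Sigma)^2)$.

\subsubsection{Oracle estimator}

Let $v_1,\dots,v_n$ be an orthonormal basis, let $d_i=v_i^\top\Sigma v_i$, and
let $\Xi=\sum_i\xi_iv_iv_i^\top$. In this basis, $\Xi-\Sigma$ has diagonal
entries $\xi_i-d_i$ and the same off-diagonal entries as $-\Sigma$. Summing
their squares gives
\begin{equation}\label{eq:pyth}
\tau((\Xi-\Sigma)^2)
=\frac1n\sum_i(\xi_i-d_i)^2+\tau(\Sigma^2)-\frac1n\sum_id_i^2 .
\end{equation}

\begin{definition}
When the $v_i$ are the eigenvectors of a sample covariance matrix, the $d_i$ are
the oracle eigenvalues, and the minimizer $\XiO=\sum_id_iv_iv_i^\top$ of
\eqref{eq:pyth} is the oracle estimator.
\end{definition}

\subsubsection{Holdout estimator}

\begin{definition}
Fix a partition of $\{1,\dots,t\}$ into a train set $\mathcal I_\rin$ of size
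$s=t_\rin\ge1$ and a test set $\mathcal I_\rout$ of size $m=t_\rout\ge1$, and
put $k=t/m$. The two sample covariances are
\[
E_\rin=\frac1s\sum_{j\in\mathcal I_\rin}x_jx_j^\top,\qquad
E_\rout=\frac1m\sum_{j\in\mathcal I_\rout}x_jx_j^\top .
\]
Let $V_\rin=(v_1,\dots,v_n)$ be an orthonormal eigenbasis of $E_\rin$. The
holdout estimator is
\[
\XiH=\sum_i\xi_iv_iv_i^\top,\qquad \xi_i=v_i^\top E_\rout v_i .
\]
\end{definition}

If $E_\rin$ has repeated eigenvalues, $V_\rin$ may be any eigenbasis chosen as a
measurable function of the train data. In particular, $s<n$ is allowed. With
$\diag$ denoting the diagonal part of a matrix, we have
$\tau(\diag(V_\rin^\top\Sigma V_\rin)^2)=\frac1n\sum_id_i^2$.

\section{Derivation of the Holdout Error}\label{sec:error}

We denote the expected error of the holdout by
$R=\EE[\tau((\XiH-\Sigma)^2)]$.

\subsection{General case}

We begin with the main result of \citet{lamrani2025a}.

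\begin{proposition}\label{prop:general}
Let $\Sigma$ be deterministic, or random with $\EE[\tau(\Sigma^2)]<\infty$. For
all $n$, $t$ and $1\le t_\rout\le t-1$,
\begin{equation}\label{eq:general}
R=\Big(\frac2{t_\rout}-1\Big)\,
\EE\big[\tau(\diag(V_\rin^\top\Sigma V_\rin)^2)\big]+\EE[\tau(\Sigma^2)].
\end{equation}
\end{proposition}

\begin{proof}
Condition on $\Sigma$ and the train data, which fixes $v_i$ and $d_i$. Then
$\xi_i=\frac1m\sum_{j\in\mathcal I_\rout}(v_i^\top x_j)^2$ is the average of the
squares of $m$ independent $\mathcal N(0,d_i)$ variables, so it has mean $d_i$
and variance $2d_i^2/m$. Hence $\EE[(\xi_i-d_i)^2]=\frac2m\EE[d_i^2]$, and
\eqref{eq:general} is the expectation of \eqref{eq:pyth}.
\end{proof}

The Gaussian law enters only through the constant $2$. Suppose instead that the
observations are $\Sigma^{1/2}$ times i.i.d.\ copies of a rotationally invariant
vector $y$, independent of $\Sigma$, with identity covariance and finite fourth
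moment. Each $v_i^\top x_j$ in the proof then has the conditional law of
$\sqrt{d_i}\,y_1$, where $y_1$ is the first coordinate of $y$. So
\eqref{eq:general} holds with $2$ replaced by
\[
\operatorname{Var}(y_1^2)=\frac{3\,\EE[|y|^4]}{n(n+2)}-1 .
\]
This is Proposition~3 of \citet{lamrani2025b}. It is stated there in the
high-dimensional limit, and we see that it holds for every $n$.

\subsection{White inverse Wishart case}

The closed form that \citet{lamrani2025a} obtain in high dimension, for $p$
negligible relative to $n$, is
\begin{equation}\label{eq:F}
F=\Big(\frac{2k}t-1\Big)\bigg(\frac{p^2}{p+\frac{kn}{kt-t}}+1\bigg)+1+p .
\end{equation}
We compute $R$ exactly and read off its distance to $F$.

\begin{proposition}\label{prop:iw}
Let $\Sigma\sim\mathcal W^{-1}_{np}$ with $0<p<n/3$. Let $a=n/p-1$ and
$c=(n-1)(1-p/n)$, and let $\sigma$ be as in \eqref{eq:sigma}. For all train and
test sizes $s,m\ge1$,
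\begin{equation}\label{eq:exact}
R=\frac{c+\frac2m(a+s\sigma)}{a+s-2},
\end{equation}
and
\begin{equation}\label{eq:ratio}
1-\frac{1+p}n\ \le\ \frac RF\ \le\ \Big(1-\frac{3p}n\Big)^{-2}.
\end{equation}
In particular, if $n\to\infty$ and $p/n\to0$, then $R/F\to1$ uniformly in $t$
and in the split.
\end{proposition}

\begin{proof}
Let $\Psi=aI+sE_\rin$. The $v_i$ are eigenvectors of $\Psi$; call the
eigenvalues $\psi_i$. Given the train data, $v_i$ and $\psi_i$ are fixed, and
$\Sigma\sim\IW(a+s,\Psi)$ by \eqref{eq:posterior}. Applying \eqref{eq:moments}
conditionally and averaging gives $(a+s-2)\,\EE[d_i^2]=\EE[\psi_id_i]$. Now
$\sum_i\psi_id_i=\Tr(\Psi\Sigma)$ and $\EE[\Psi\mid\Sigma]=aI+s\Sigma$, so
\begin{equation}\label{eq:key}
\EE\Big[\frac1n\sum_id_i^2\Big]
=\frac{\EE[\tau(\Psi\Sigma)]}{a+s-2}=\frac{a+s\sigma}{a+s-2}.
\end{equation}
By \eqref{eq:sigma}, $(a-2)\sigma-a=a(n-1)/(a+1)=c$. Inserting \eqref{eq:key}
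into \eqref{eq:general} therefore gives \eqref{eq:exact}.

It remains to compare two fractions. Put $h=n/p=a+1$ and $\varepsilon=p/n$.
Since $k/t=1/m$ and $kn/(kt-t)=n/s$, equation \eqref{eq:F} reads
\begin{equation}\label{eq:F2}
F=\frac{n+\frac2m\big(h+s(1+p)\big)}{h+s}.
\end{equation}
The ratios of corresponding terms in the numerators of \eqref{eq:exact} and
\eqref{eq:F2} are
\[
\frac cn=\Big(1-\frac1n\Big)(1-\varepsilon),\qquad
\frac ah=1-\varepsilon,\qquad
\frac\sigma{1+p}
=\frac{1-\varepsilon}{1-3\varepsilon}\Big(1-\frac\varepsilon{1+p}\Big).
\]
The last is at least $(1-\varepsilon)^2/(1-3\varepsilon)\ge1+\varepsilon$, so
all three lie between $1-1/n-\varepsilon$ and $(1-3\varepsilon)^{-1}$. The
denominators contribute the factor $(h+s)/(h+s-3)$, which lies between $1$ and
$(1-3\varepsilon)^{-1}$. This proves \eqref{eq:ratio}.
\end{proof}

Since $F\le2(1+p)$, we also have $R-F=O(1/n)$ uniformly in the split when $p$ is
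bounded. The condition $p/n\to0$ cannot be dropped: for $m=2$ we have
$R/F=\sigma/(1+p)\ge1+p/n$.

Equations \eqref{eq:pyth} and \eqref{eq:key} also give the exact error of the
oracle built on any number $s$ of observations:
\begin{equation}\label{eq:oracle}
\EE[\tau((\XiO-\Sigma)^2)]=\sigma-\frac{a+s\sigma}{a+s-2}=\frac c{a+s-2}.
\end{equation}

\subsubsection{Optimal split}

We now fix $n\ge2$ and $t\ge2$ and vary $m$, with $s=t-m$. Define
\[
N=a+t-2,\qquad \alpha=2\Big(\sigma-\frac cN\Big),\qquad
\beta=c\Big(1-\frac2N\Big).
\]
We have $N>t$, hence $\beta>0$, and $\alpha=2(a+t\sigma)/N>0$.

\begin{corollary}\label{cor:split}
In the setting of Proposition~\ref{prop:iw},
\begin{equation}\label{eq:two}
R=\frac\alpha m+\frac\beta{N-m}.
\end{equation}
On $(0,N)$, this function of $m$ has the unique minimizer
$m_*=N/(1+\sqrt{\beta/\alpha})$. An optimal test size is
$\lfloor m_*\rfloor$ or $\lceil m_*\rceil$, clipped to $[1,t-1]$. For fixed $p$
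and $q$ and $n\to\infty$, the optimal ratio satisfies
\begin{equation}\label{eq:sqrt}
k_{\mathrm{opt}}=\frac p{\sqrt{2(p+q)(p+p^2+q)}}\,\sqrt n+O(1).
\end{equation}
\end{corollary}

\begin{proof}
Since $a+s-2=N-m$, equations \eqref{eq:exact} and \eqref{eq:oracle} give
\begin{equation}\label{eq:shape}
R=\frac c{N-m}+\frac2m\Big(\sigma-\frac c{N-m}\Big).
\end{equation}
The identity $\frac1{m(N-m)}=\frac1N\big(\frac1m+\frac1{N-m}\big)$ turns this
into \eqref{eq:two}. That function is strictly convex, and its derivative
vanishes when $(N-m)/m=\sqrt{\beta/\alpha}$. This locates the real and the
integer minimizers. For fixed $p$ and $q$,
\begin{equation}\label{eq:limits}
\frac tN=\frac p{p+q}+O(1/n),\qquad
\alpha=\frac{2(p+p^2+q)}{p+q}+O(1/n),\qquad \beta=n+O(1).
\end{equation}
Hence $t/m_*=(t/N)(1+\sqrt{\beta/\alpha})$ has the expansion \eqref{eq:sqrt}. In
particular $m_*$ is of order $\sqrt n$, so no clipping occurs for large $n$, and
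rounding changes $t/m_*$ by $O(t/m_*^2)=O(1)$.
\end{proof}

\citet{lamrani2025a} minimize $F$ over real $k$, and the same computation covers
that problem. Indeed, $F$ is \eqref{eq:shape} with $(\sigma,c,N)$ replaced by
$(1+p,\,n,\,t+n/p)$. Its minimizer is therefore
\begin{equation}\label{eq:kF}
k_F=\frac p{p+q}\Bigg(1+\sqrt{\frac{n(p+q)-2pq}{2(p+p^2+q)}}\Bigg),
\end{equation}
whenever this value is in the admissible range. The expression printed in their
Corollary~3.1 is slightly different and is not the exact minimizer of $F$. For
$p=q=1$ and $n=28$, the function $F=3/m+27/(56-m)$ is smallest at $k=2$, whereas
that expression gives $(7+\sqrt{337})/12\approx2.11$. The difference stays
bounded as $n\to\infty$, so it does not affect their asymptotic law, which is
the leading term of \eqref{eq:sqrt}.

Finally, we compare the holdout with the oracle built on all $t$ observations.
By \eqref{eq:oracle}, the expected error of the latter is $c/N$. For fixed $p$
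and $q$ it tends to $pq/(p+q)$, the known value
\citep{potters2020,bongiorno2023}. \citet{lamrani2025a} show that the holdout
reaches this limit when $1\ll k\ll n$. Equation \eqref{eq:two} gives the
converse as well.

\begin{corollary}
In the setting of Proposition~\ref{prop:iw}, fix $p$ and $q$ and let
$n\to\infty$. Then $R\to pq/(p+q)$ if and only if $k\to\infty$ and $k/n\to0$.
\end{corollary}

\begin{proof}
Rewrite \eqref{eq:two} as
\[
R=\frac\beta N+\frac\alpha m+\frac\beta N\cdot\frac m{N-m}.
\]
By \eqref{eq:limits}, $\beta/N\to pq/(p+q)$, and $\alpha$ and $t/N$ have
positive limits. The last two terms are positive. They both tend to zero exactly
when $m\to\infty$ and $m/t\to0$, that is, when $k/n\to0$ and $k\to\infty$.
\end{proof}

\section{Conclusion}

The expected holdout error follows from two one-dimensional facts. The variance
of a chi-square variable accounts for the noise of the test set, whatever the
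population. The relation between the first two moments of an inverse chi-square
variable accounts for the train set, when the population is a white inverse
Wishart. In that case the error is exactly $\alpha/m+\beta/(N-m)$, and both the
square-root law and the convergence to the oracle error can be read from this
expression.

The second fact relies on conjugacy. For other populations, or for non-Gaussian
noise, the general identity remains available but the second moment of the
oracle eigenvalues must be found by other means. We have also not treated
$k$-fold cross-validation, where the test data of one fold enter the
eigenvectors of the others and produce cross terms that our conditioning does
not evaluate.

\end{document}
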